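# OFF-POLICY CONTROL IN $\sqrt{H}$ ROUNDS OF LOSS MINIMIZATION VIA SADDLE POINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many supervised learning problems must be solved, one after another, to estimate the optimal value function from off-policy transitions. Fitted Q-iteration solves about $H=1/(1-\gamma)$ of them. We give a primal-dual algorithm that reaches error $\varepsilon$ after $O(\sqrt{CH}\log^{5/2}(2CH/\varepsilon))$ convex loss minimizations, where $C$ is the concentrability coefficient. Each loss involves one transition and need only be minimized to inverse polynomial accuracy. The result requires no reversibility, mixing or action gap, and does not depend on the number of states. We also prove that $\Omega(\sqrt H)$ rounds are necessary at such accuracy, even when $C=1$ and the losses are arbitrary. Under bounded concentrability, the number of rounds needed for optimal control is therefore $\sqrt H$ up to logarithmic factors.

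## 1 INTRODUCTION

Reinforcement learning with nonlinear function approximation relies on one primitive: given a loss, train a function whose expected loss is nearly minimal. The squared Bellman residual cannot be handed to this primitive, because an unbiased estimate of it needs two independent successors of the same state (Baird, 1995). The two standard remedies both replace one minimization by many. Fitted Q-iteration freezes a target and regresses on it. Saddle point methods introduce a dual function and fit it again whenever the primal function moves.

Our starting point is the saddle point method of Anonymous (n.d.) for estimating $Q^*$. Its authors observe that the dual problem should ideally be solved before every primal update. They imitate this with two timescales, and also analyze a variant that calls an approximate optimization oracle at every step. Their convergence statements concern stationary points and do not bound the number of calls. This leaves a basic question. *Given an oracle for loss minimization, how many calls does it take to find $Q^*$?*

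Fitted Q-iteration needs about $H=1/(1-\gamma)$ calls to reduce its error by a constant factor. This dependence is unavoidable for methods that combine Bellman backups linearly. A loss, however, may evaluate the trained function at both ends of a transition, so a single minimization can carry information across many steps. We determine how much this helps.

We make two contributions. The main one is an algorithm for off-policy control that converges linearly and makes $\widetilde O(\sqrt{CH})$ calls. It alternates between a primal and a dual function, and measures primal steps in a Dirichlet form weighted by the dual function. The right weights depend on the unknown optimal policy. The key lemma shows that they can be learned along the way: restarting with the latest weights halves the distance to the solution, even though the norm that measures this distance changes at every restart. The second contribution is a lower bound of order $\sqrt H$, which allows nonconvex losses, arbitrary auxiliary variables and losses on minibatches.

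**Related Work.** Under concentrability, fitted value and Q-iteration use $\widetilde O(H)$ regressions (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Recent variants reweight the regressions by occupancy ratios in order to weaken the assumptions on the function class (van der Laan & Kallus, 2026). Minimax estimators (Antos et al., 2008; Zhan et al., 2022) take the solution of a saddle point problem as given. To our knowledge, no earlier method finds $Q^*$ to high accuracy in a general MDP with bounded $C$ using $o(H)$ loss minimizations.

Accelerated value iteration is known under reversibility or spectral conditions (Goyal & Grand-Clément, 2023; Akian et al., 2022). Without them, methods whose iterates lie in the span of past residuals cannot be accelerated (Goyal & Grand-Clément, 2023; Li et al., 2023). Our primal step leaves this span.

Several ingredients come from elsewhere. The linear program for an MDP is classical (Puterman, 2014), and Chen & Wang (2016) apply primal-dual methods to it. Our inner iteration is that of Chambolle & Pock (2011), analyzed in the proximal form of He & Yuan (2012). Jacobs et al. (2019) run it in a Dirichlet norm, and Applegate et al. (2023) study restarts. Preconditioning a nonsymmetric system by its symmetric part goes back to Concus & Golub (1976). Ollivier (2018) identifies the Dirichlet norm as the objective of temporal-difference learning for reversible chains. Recentering the value function while halving the error is used by Sidford et al. (2018). The new steps in the upper bound are the contraction under changing weights (Lemma A.3) and its combination with an exponential tail bound for the barrier solution (Lemma A.1).

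The lower bound uses the fact that nested Galerkin approximations can have increments that are far from square summable. Feischl (2022) relates this growth to LU factorization and bounds it, and Gantumur (2026) constructs symmetric indefinite examples. We use an explicit Cauchy matrix and embed it in a Markov chain.

**Notation.** We write $\mathbb E$ for the expectation over one sampled transition $(s,a,s')$. Inside $\mathbb E$, a function of the state is evaluated at $s$ unless stated otherwise. We write $\|f\|_\rho^2=\mathbb E[f^2]$, $\langle m,g\rangle=\sum_s m(s)g(s)$ and $x_+=\max\{x,0\}$. Inequalities between functions hold pointwise.

## 2 VALUE FUNCTION ESTIMATION BY LOSS MINIMIZATION

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $|r|\le1$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. For $f\colon\mathcal S\to\mathbb R$, define

$$(Pf)(s,a)=\sum_{s'}P(s'\,|\,s,a)f(s'),\qquad (Df)(s,a)=f(s)-\gamma(Pf)(s,a).$$

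The optimal value function $V^*$ is the pointwise smallest $V$ with $DV\ge r$, and $Q^*=r+\gamma PV^*$. Both are bounded by $H$ in absolute value.

A transition consists of $(s,a)\sim\rho$, the reward $r(s,a)$ and one successor $s'\sim P(\cdot\,|\,s,a)$. We take $\rho$ to be positive and write $\nu$ for its state marginal. The learner accesses the data as follows.

**Definition 2.1 (Optimization Oracle).** A query consists of a set $\mathcal X$ and a loss $\ell(x;s,a,r,s')\in[0,1]$. An oracle with tolerance $\eta$ returns an arbitrary $\widehat x\in\mathcal X$ such that

$$\mathbb E\,\ell(\widehat x)\le\inf_{x\in\mathcal X}\mathbb E\,\ell(x)+\eta .$$

A loss with values in another known interval is first rescaled to $[0,1]$. Queries may depend on earlier answers, and each call counts as one round.

The tolerance covers the approximation, estimation and optimization errors of whatever method is used for training. For example, suppose a finite class $\mathcal F\subseteq\mathcal X$ contains a point with excess risk at most $\eta/2$. By Hoeffding's inequality, empirical risk minimization over $\mathcal F$ on $\lceil8\eta^{-2}\log(2|\mathcal F|/\delta)\rceil$ fresh transitions answers the query with probability $1-\delta$. An inverse polynomial tolerance thus corresponds to polynomially many samples.

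## 3 A BARRIER SADDLE POINT FORMULATION OF OPTIMAL CONTROL

For a stationary policy $\pi$, let

$$d^\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,\ a_k=a\mid s_0\sim\nu,\ \pi).$$

Our only assumption on the data is the following standard coverage condition.

**Assumption 3.1 (Concentrability).** There is a known $C\ge1$ such that $d^\pi\le C\rho$ for every stationary policy $\pi$.

We do not require $\rho$ to be stationary.

The algorithm maintains an estimate $U$ of $V^*$ and a nonnegative function $\sigma$ that tracks the Bellman residual $DU-r$. Suppose $U$ has error about $b$. We look for a correction $v$ with $|v|\le b$ by solving

$$\min_v\max_{w>0}\ \ (1-\gamma)\,\mathbb E[v]-\mathbb E\big[w\cdot(\sigma+Dv)\big]+\tau\,\mathbb E[\log w].\tag{3.1}$$

Maximizing over $w$ places a logarithmic barrier on the new residual $\sigma+Dv$, and the maximizer is $w=\tau/(\sigma+Dv)$. Thus $w$ is both an occupancy ratio and a reciprocal Bellman residual. Since (3.1) is linear in $Dv$, it involves no double sampling.

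To measure primal steps, define

$$\Gamma(f)(s,s')=\gamma\,[f(s)-f(s')]^2+(1-\gamma)f(s)^2 .$$

Jensen's inequality and direct expansion give, respectively,

$$(Df)^2\le\mathbb E[\Gamma(f)\,|\,s,a],\qquad \mathbb E[\Gamma(f)\,|\,s,a]=2f\,Df-D(f^2).\tag{3.2}$$

Fix a weight $\omega(s,a)>0$ and a scalar $\lambda>0$. At step $t$, the primal and dual losses are

$$\ell_t^{\rm p}(v)=(1-\gamma)v(s)-w_{t-1}\cdot[v(s)-\gamma v(s')]+\lambda\omega\cdot\Gamma(v-v_{t-1})(s,s'),\tag{3.3}$$

$$\ell_t^{\rm d}(w)=w\cdot[\sigma+\widetilde v_t(s)-\gamma\widetilde v_t(s')]-\tau\log w+\frac{(w-w_{t-1})^2}{\lambda\omega}.\tag{3.4}$$

Here $\widetilde v_t=2v_t-v_{t-1}$, and $w,w_{t-1},\omega,\sigma$ are evaluated at $(s,a)$. The primal loss is a convex quadratic in $(v(s),v(s'))$, and the dual loss is convex in $w(s,a)$.

---

**Algorithm 1** A Reweighted Primal-Dual Algorithm for Estimating $Q^*$

**Input:** accuracy $\varepsilon\in(0,1]$, coefficient $C$, integer $\Lambda\ge4$.

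Set $J=\lceil\log_2(4H/\varepsilon)\rceil$, $N=\lceil270\sqrt{CH\Lambda}\,\rceil$, $U_0=H$ and $\sigma_0=1-r$.

**For** each stage $j=0,\dots,J-1$:

1. Set $\sigma=\sigma_j$, initialize $(v,w)=(0,1)$, and set
$$b=b_j=2^{1-j}H,\qquad \tau=\frac b{\Lambda H},\qquad \lambda=\sqrt{\frac C{b\tau}},\qquad w_{\min}=\frac\tau{4^{j+2}H}.$$
2. Repeat the following epoch $\Lambda$ times.
   - Set $(v_0,w_0)=(v,w)$ and freeze $\omega=w$.
   - For $t=1,\dots,N$, obtain $v_t$ from the oracle for (3.3) over functions $\mathcal S\to[-b,b]$. Then obtain $w_t$ from the oracle for (3.4) over functions $\mathcal S\times\mathcal A\to[w_{\min},2C]$.
   - Set $(v,w)=N^{-1}\sum_{t=1}^N(v_t,w_t)$.
3. Set $U_{j+1}=U_j+v$ and $\sigma_{j+1}=\tau/w$.

**Output:** $\widehat Q(s,a)=U_J(s)-\sigma_J(s,a)$, truncated to $[-H,H]$.

---

The reward enters only through $\sigma_0$, whose value is read from the sampled transition.

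## 4 THEORETICAL RESULTS

Our main result shows that Algorithm 1 converges globally at an accelerated rate.

**Theorem 4.1.** There is an absolute constant $c_0$ with the following property. Let Assumption 3.1 hold, let $\varepsilon\in(0,1]$, and set $\Lambda=\lceil c_0\log(2CH/\varepsilon)\rceil$. For every oracle with tolerance $\eta\le e^{-\Lambda}$, Algorithm 1 returns $\widehat Q$ with

$$\|\widehat Q-Q^*\|_\rho\le\varepsilon .$$

The number of oracle calls is

$$2J\Lambda N=O\Big(\sqrt{CH}\,\log^{5/2}\frac{2CH}\varepsilon\Big).$$

Moreover, any policy $\widehat\pi$ that is greedy for $\widehat Q$ satisfies $\mathbb E[V^*-V^{\widehat\pi}]\le2CH^{3/2}\varepsilon$.

The tolerance $e^{-\Lambda}$ is polynomial in $\varepsilon/(CH)$. Since the number of calls is polylogarithmic in $1/\varepsilon$, an $\varepsilon$-optimal policy also takes $\widetilde O(\sqrt{CH})$ calls.

The square root arises as follows. A primal-dual method needs a number of steps equal to the product of the primal and dual radii, divided by the target accuracy $\tau$. The dual radius is about $\sqrt C$. In the norm $\|\cdot\|_\rho$, the primal radius is $b$, which would give $\sqrt C\,b/\tau\approx\sqrt C\,H$ steps. Along the trajectories of a nearly optimal policy, however, an error of size $b$ has total quadratic variation of order $b^2$, spread over $H$ steps. Its Dirichlet norm under the occupancy of that policy is therefore about $b/\sqrt H$. The proof shows that the algorithm gains this factor without knowing the policy.

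The next theorem shows that the exponent of $H$ cannot be improved. It applies to a stronger learner, which also sees raw transitions and may use losses that depend on $B$ independent transitions. This includes, for example, the kernel loss of Feng et al. (2019).

**Theorem 4.2.** Let $\gamma\in[1/2,1)$ and $\eta\in(0,1]$, and let $R,n,B$ be positive integers. There is a finite family of MDPs with common $\mathcal S,\mathcal A,r,\rho$, all satisfying Assumption 3.1 with $C=1$, for which the following holds. Consider any randomized learner that sees $n$ i.i.d. transitions and makes $R$ oracle calls, each with a $[0,1]$-valued loss on $B$ i.i.d. transitions. For some MDP in the family and some oracle with tolerance $\eta$, its output satisfies

$$\|\widehat Q-Q^*\|_\rho\ \ge\ \frac{\sqrt H}{50}\Big(\frac\eta{17R}\Big)^{R/\sqrt H}$$

with probability greater than $1/5$.

A learner that attains error $\varepsilon\le1$ with probability $4/5$ must therefore have

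$$R\log(17R/\eta)\ge\sqrt H\,\log\big(\sqrt H/(50\varepsilon)\big).$$

If $\eta\ge(\varepsilon/H)^a$ for a fixed $a$, this forces $R=\Omega(\sqrt H/(1+a))$ as $H\to\infty$. For bounded $C$, the two theorems match up to logarithmic factors.

## 5 CONCLUSION

Under bounded concentrability, off-policy control takes $\widetilde\Theta(\sqrt H)$ rounds of loss minimization. Convex losses on single transitions attain this rate, and arbitrary losses cannot beat it.

The result has two limitations. First, we do not know whether the factor $\sqrt C$ is necessary, and our bound improves on fitted Q-iteration only when $C$ is smaller than $H$ by logarithmic factors. Second, the oracle is compared with all functions of the prescribed range. A function class that implements it must nearly minimize each queried loss, which is analogous to the completeness condition for fitted Q-iteration. We have not optimized the constants or the degree of the polynomial tolerance.

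## REFERENCES

M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM Journal on Matrix Analysis and Applications*, 2022.

Anonymous. Online Bellman residue minimization via saddle point optimization. Manuscript under double-blind review, n.d.

A. Antos, C. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 2011.

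J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

Y. Chen and M. Wang. Stochastic primal-dual methods and sample complexity of reinforcement learning. arXiv:1612.02516, 2016.

P. Concus and G. H. Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. In *Computing Methods in Applied Sciences and Engineering*, 1976.

M. Feischl. Inf-sup stability implies quasi-orthogonality. *Mathematics of Computation*, 2022.

Y. Feng, L. Li, and Q. Liu. A kernel loss for solving the Bellman equation. In *NeurIPS*, 2019.

T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.

B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences*, 2012.

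M. Jacobs, F. Léger, W. Li, and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. *SIAM Journal on Numerical Analysis*, 2019.

T. Li, G. Lan, and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM Journal on Mathematics of Data Science*, 2023.

R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 2008.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*, 2018.

L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927, 2026.

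W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT*, 2022.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 4.1

The proof has four steps. The first three concern a single stage, and the fourth combines the stages.

We write $\mathrm{poly}$ for any quantity bounded by $(2\Lambda CH/\varepsilon)^c$, where $c$ is an absolute constant that does not depend on $c_0$, the stage or the epoch. We write $\mathrm{small}$ for any quantity bounded by $\mathrm{poly}\cdot e^{-\Lambda/4}$. Since $2^J\le8H/\varepsilon$, the numbers $b,\tau,\lambda,w_{\min}$, their reciprocals, $J$ and $N$ are all $\mathrm{poly}$.

Fix a stage $j$ and put $\bar\sigma=4^{j+1}H$. Whatever the oracle returned earlier, the range imposed on $w$ ensures that

$$0\le\sigma\le\bar\sigma,\qquad 2b\le\bar\sigma,\qquad 2w_{\min}=\tau/(2\bar\sigma)\le1.\tag{A.1}$$

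Apply Assumption 3.1 to the policy $\rho(a\,|\,s)$ and keep only the term $k=1$ in $d^\pi$. This gives $\gamma\,\mathbb E|g(s')|\le CH\,\mathbb E|g(s)|$. Hence

$$\mathbb E|Dg|\le2CH\,\mathbb E|g|\qquad\text{for all }g\colon\mathcal S\to\mathbb R.\tag{A.2}$$

**Step 1. The barrier solution.** Minimize $(1-\gamma)\mathbb E[v]-\tau\,\mathbb E\log(\sigma+Dv)$ subject only to $v\ge-b$, with the value $+\infty$ unless $\sigma+Dv>0$. On this set the objective is lower semicontinuous, coercive, and finite at $v=1$. It therefore has a minimizer $v_*$. The first-order conditions give $w_*>0$ and a vector $m\ge0$, supported on $\{v_*=-b\}$, such that

$$\sigma+Dv_*=\tau/w_*,\qquad (1-\gamma)\mathbb E[g]-\mathbb E[w_*Dg]=\langle m,g\rangle\quad\text{for all }g.\tag{A.3}$$

**Lemma A.1.** We have $w_*\le C$. Moreover, if $p\colon\mathcal S\to\mathbb R$ satisfies $p\ge-b$ and $\sigma+Dp\ge0$, then

$$\mathbb E\exp\big[\Lambda(v_*-p)/(2b)\big]\le2 .$$

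In particular, $\mathbb E(v_*-p-b/2)_+$ and $\nu(v_*-p>b/2)$ are $\mathrm{small}$.

*Proof.* Let $d=\rho w_*$, $d(s)=\sum_ad(s,a)$ and $\pi(a\,|\,s)=d(s,a)/d(s)$. Taking $g$ in (A.3) to be the indicator of a state $s'$ gives

$$d(s')\le(1-\gamma)\nu(s')+\gamma\sum_{s,a}d(s)\pi(a\,|\,s)P(s'\,|\,s,a).$$

Iterating this inequality gives $d\le d^\pi\le C\rho$.

For the second claim, let $f=v_*-p$, $\theta=\Lambda/(2b)$ and $\psi(x)=(e^{\theta x}-1)_+$. The function $\psi$ is convex, $\psi(0)=0$, and its right derivative satisfies $0\le\psi'\le\theta(\psi+1)$. Evaluate the tangent inequality for $\psi$ at $f(s)$ at the points $f(s')$ and $0$, and average with weights $\gamma$ and $1-\gamma$. This gives $D\psi(f)\le\psi'(f)\,Df$.

We have $w_*Df\le w_*(Dv_*+\sigma)=\tau$. Also, $f\le0$ on the support of $m$, so $\langle m,\psi(f)\rangle=0$. Taking $g=\psi(f)$ in (A.3) yields

$$(1-\gamma)\,\mathbb E\psi(f)=\mathbb E[w_*D\psi(f)]\le\tau\theta\,[\mathbb E\psi(f)+1].$$

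Since $\tau\theta=(1-\gamma)/2$, we get $\mathbb E\psi(f)\le1$, and hence $\mathbb Ee^{\theta f}\le2$. The last assertion follows from $x_+\le e^{\theta x}/\theta$ and Markov's inequality. □

Let $\mathcal Z$ be the set of pairs $(v,w)$ with $|v|\le b$ and $w_{\min}\le w\le2C$. We truncate the barrier solution to obtain a reference point $\widehat z=(\widehat v,\widehat w)\in\mathcal Z$:

$$\widehat v=\min\{v_*,b\},\qquad\widehat w=\max\{w_*,2w_{\min}\}.$$

Then $2w_{\min}\le\widehat w\le C$, and $m$ is supported on $\{\widehat v=-b\}$.

By (A.1) and $v_*\ge-b$, we have $\tau/w_*\le2\bar\sigma+(v_*-b)_+$. Since $\tau/\widehat w=\min\{\tau/w_*,2\bar\sigma\}$, it follows that

$$0\le\tau/w_*-\tau/\widehat w\le(v_*-b)_+,\qquad0\le\widehat w-w_*\le\mathbb 1\{v_*>b\}.$$

Lemma A.1 applies with $p=0$ because $\sigma\ge0$. Together with (A.2) and (A.3), it gives

$$\mathbb E\big|\sigma+D\widehat v-\tau/\widehat w\big|\le\mathrm{small},\tag{A.4}$$

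$$\big|(1-\gamma)\mathbb E[g]-\mathbb E[\widehat wDg]-\langle m,g\rangle\big|\le\mathrm{small}\cdot\|g\|_\infty\qquad\text{for all }g.\tag{A.5}$$

**Step 2. One epoch with fixed weights.** For a weight $\omega$, define

$$\|(f,u)\|_\omega^2=\lambda\,\mathbb E[\omega\Gamma(f)]+\lambda^{-1}\mathbb E[u^2/\omega].$$

For $z=(v,w)\in\mathcal Z$, let $\Delta(z)=\|z-\widehat z\|_w^2$. Note that this distance is weighted by the dual component of $z$ itself.

Given $z=(v,w)=\widehat z+(f,u)$ and $z'=(v',w')=\widehat z+(f',u')$ in $\mathcal Z$, define

$$G(z,z')=\langle m,f-f'\rangle+\mathbb E[u\,Df'-u'Df]+\tau\,\mathbb E\Big[\frac{(u-u')\,u}{\widehat w\,w}\Big].\tag{A.6}$$

The last integrand equals $(w-w')/\widehat w-1+w'/w$, so $G$ is convex in $z$. Since $f\ge0$ on the support of $m$, we also have $G(z,\widehat z)\ge0$.

**Lemma A.2.** Consider an epoch with initial point $z_0$, weight $\omega=w_0$ and output $\bar z$. There is a number $\widetilde\Delta$ with $\Delta(z_0)\le\widetilde\Delta\le\Delta(z_0)+\mathrm{small}$ such that $\|\bar z-\widehat z\|_\omega^2\le3\widetilde\Delta$ and

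$$G(\bar z,z')\le\frac3N\Big(\widetilde\Delta+\|z'-\widehat z\|_\omega^2\Big)\qquad\text{for all }z'\in\mathcal Z.\tag{A.7}$$

*Proof.* Consider either query. Let $\phi(\alpha)$, for $\alpha\in[0,1]$, be the expected loss along the segment from the oracle's answer to any other feasible function. The loss has range $\mathrm{poly}$, so $\phi(\alpha)\ge\phi(0)-\mathrm{poly}\cdot e^{-\Lambda}$. Also, $\phi''\le\mathrm{poly}$. Taylor's formula at $\alpha=e^{-\Lambda/2}$ gives $-\phi'(0)\le\mathrm{small}$.

Write $\langle\cdot,\cdot\rangle_\omega$ for the inner product of $\|\cdot\|_\omega$, restricted to either component. For every $z'\in\mathcal Z$, we have shown that

$$(1-\gamma)\mathbb E[v_t-v']-\mathbb E[w_{t-1}D(v_t-v')]+2\langle v_t-v_{t-1},v_t-v'\rangle_\omega\le\mathrm{small},$$

$$\mathbb E\big[(\sigma+D\widetilde v_t-\tau/w_t)(w_t-w')\big]+2\langle w_t-w_{t-1},w_t-w'\rangle_\omega\le\mathrm{small}.$$

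Define the quadratic form $M(f,u)=\|(f,u)\|_\omega^2+\mathbb E[uDf]$, and let $M[\cdot,\cdot]$ be its symmetric bilinear form. By (3.2) and the Cauchy–Schwarz inequality,

$$\tfrac12\|\cdot\|_\omega^2\le M(\cdot)\le\tfrac32\|\cdot\|_\omega^2 .$$

With $z_t=(v_t,w_t)$, the two left-hand sides above add up to

$$(1-\gamma)\mathbb E[v_t-v']-\mathbb E[w_tD(v_t-v')]+\mathbb E\big[(\sigma+Dv_t-\tau/w_t)(w_t-w')\big]+2M[z_t-z_{t-1},z_t-z'].$$

Subtracting $G(z_t,z')$ from the first three terms leaves

$$\Big\{(1-\gamma)\mathbb E[v_t-v']-\mathbb E[\widehat wD(v_t-v')]-\langle m,v_t-v'\rangle\Big\}+\mathbb E\big[(\sigma+D\widehat v-\tau/\widehat w)(w_t-w')\big].$$

By (A.4) and (A.5), this has $\mathrm{small}$ absolute value. Since $M$ is nonnegative, the fourth term is at least $M(z_t-z')-M(z_{t-1}-z')$. Hence there is a $\mathrm{small}$ number $\zeta\ge0$ such that, for all $t$ and $z'$,

$$G(z_t,z')+M(z_t-z')-M(z_{t-1}-z')\le\zeta.\tag{A.8}$$

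Set $\widetilde\Delta=\Delta(z_0)+N\zeta$. Summing (A.8) with $z'=\widehat z$ gives $\|z_t-\widehat z\|_\omega^2\le3\widetilde\Delta$ for every $t$, and the same bound holds for the average $\bar z$. For general $z'$, summation and convexity give

$$N\,G(\bar z,z')\le\tfrac32\|z_0-z'\|_\omega^2+N\zeta\le3\big(\widetilde\Delta+\|z'-\widehat z\|_\omega^2\big).\qquad\square$$

**Step 3. Changing the weights.** The next lemma is the core of the proof. It exploits the fact that (A.7) holds for all comparison points, including nonlinear functions of $\bar z$.

**Lemma A.3.** Every epoch satisfies $\Delta(\bar z)\le\Delta(z_0)/2+\mathrm{small}$.

*Proof.* Write $\bar z=(v,w)=\widehat z+(f,u)$, so that $|f|\le2b$. Put $\delta=\widetilde\Delta/N$. Since $w=\widehat w+u$,

$$\Delta(\bar z)=\lambda^{-1}\mathbb E[u^2/w]+\lambda\,\mathbb E[u\Gamma(f)]+\lambda\,\mathbb E[\widehat w\Gamma(f)].\tag{A.9}$$

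We bound the three terms with three choices of $z'$ in (A.7).

*(i) The dual error.* Taking $z'=\widehat z$ gives $\langle m,f\rangle+\tau\,\mathbb E[u^2/(\widehat ww)]\le3\delta$. Both terms are nonnegative. Since $\widehat w\le C$, and $0\le f\le2b$ on the support of $m$, we obtain

$$\mathbb E[u^2/w]\le3C\delta/\tau,\qquad\langle m,f^2\rangle\le6b\delta.\tag{A.10}$$

*(ii) The effect of the weight error.* Let $\varphi(x)=x/2-x^2/(8b)$. Then $\varphi(0)=0$, and $0\le\varphi'\le1$ on $[-2b,2b]$. Choose

$$f'=\varphi(f),\qquad u'=\varphi'(f)\,u .$$

The point $z'$ lies pointwise between $\widehat z$ and $\bar z$, so $z'\in\mathcal Z$. Moreover, $\Gamma(f')\le\Gamma(f)$ and $|u'|\le|u|$, so $\|z'-\widehat z\|_\omega^2\le3\widetilde\Delta$.

The first and third terms in (A.6) are nonnegative for this choice. In the second term the linear part of $\varphi$ cancels, and (3.2) gives

$$\mathbb E[uDf'-u'Df]=\frac1{8b}\,\mathbb E\big[u\,\big(2fDf-D(f^2)\big)\big]=\frac1{8b}\,\mathbb E[u\Gamma(f)].$$

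Therefore

$$\mathbb E[u\Gamma(f)]\le96\,b\delta.\tag{A.11}$$

*(iii) The energy under the reference weight.* Choose $f'=0$ and $u'=-\widehat wf/(4b)$. Then $w'\in[\widehat w/2,3\widehat w/2]$, so $z'\in\mathcal Z$. With $y=w/\widehat w$ and $y'=w'/\widehat w$, the last integrand in (A.6) equals

$$y+\frac{y'}y-1-y'\ \ge\ -\big(1-\sqrt{y'}\big)^2\ \ge\ -(1-y')^2=-\frac{f^2}{16b^2}.$$

Hence

$$G(\bar z,z')\ge\frac{\mathbb E[\widehat wfDf]}{4b}-\frac{\tau\,\mathbb E[f^2]}{16b^2}.$$

On the other hand, $\widehat w^2/\omega\le(\widehat w-\omega)^2/\omega+2C$. Since $\omega=w_0$ and $f^2\le4b^2$, this gives

$$\|z'-\widehat z\|_\omega^2=\frac{\mathbb E[\widehat w^2f^2/\omega]}{16b^2\lambda}\le\frac{\widetilde\Delta}4+\frac{C\,\mathbb E[f^2]}{8b^2\lambda}.$$

Substitute both bounds in (A.7), and use $\lambda N\ge270C/\tau$ and $\tau/b\le1-\gamma$. We obtain

$$\mathbb E[\widehat wfDf]\le15\,b\delta+\Big(\frac{3C}{2b\lambda N}+\frac\tau{4b}\Big)\mathbb E[f^2]\le15\,b\delta+\frac{1-\gamma}2\,\mathbb E[f^2].$$

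Next, (A.5) with $g=f^2$ and (A.10) give

$$\mathbb E[\widehat wD(f^2)]\ge(1-\gamma)\mathbb E[f^2]-6b\delta-\mathrm{small}.$$

When these two estimates are combined through (3.2), the terms in $\mathbb E[f^2]$ cancel:

$$\mathbb E[\widehat w\Gamma(f)]\le36\,b\delta+\mathrm{small}.\tag{A.12}$$

Finally, $\lambda b=C/(\lambda\tau)=\sqrt{CH\Lambda}$. Substituting (A.10)–(A.12) in (A.9) gives

$$\Delta(\bar z)\le\frac{135\sqrt{CH\Lambda}}N\,\widetilde\Delta+\mathrm{small}\le\frac{\Delta(z_0)}2+\mathrm{small}.\qquad\square$$

We have $\Delta\le\mathrm{poly}$ on all of $\mathcal Z$. After $\Lambda$ epochs, the output $(v,w)$ of the stage therefore has $\Delta(v,w)\le\mathrm{small}$. Since $w_{\min}\le w\le2C$ and $\Gamma(f)\ge(1-\gamma)f^2$, both $\mathbb E|v-\widehat v|$ and $\mathbb E|w-\widehat w|$ are at most $\mathrm{poly}\cdot e^{-\Lambda/8}$. Using (A.2), (A.4) and $\sigma_{j+1}=\tau/w$, we conclude that

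$$\mathbb E|v-\widehat v|+\mathbb E|\sigma_{j+1}-\sigma_j-Dv|\le\mathrm{poly}\cdot e^{-\Lambda/8}.\tag{A.13}$$

This bound does not depend on the accuracy of earlier stages.

**Step 4. Combining the stages.** We now show that the errors of different stages only add. We construct functions $Z_j\colon\mathcal S\to[0,\infty)$ such that

$$|\sigma_j+r-DU_j|\le DZ_j,\qquad U_j-V^*\le b_j+Z_j.\tag{A.14}$$

For $j=0$, take $Z_0=0$. Suppose (A.14) holds at stage $j$, and let $p=V^*+Z_j-U_j$. Then $p\ge-b_j$, and

$$\sigma_j+Dp=(\sigma_j+r-DU_j+DZ_j)+(DV^*-r)\ge0 .$$

Thus Lemma A.1 applies to $p$. Define

$$g=|\sigma_{j+1}-\sigma_j-Dv|+|v-\widehat v|+(v_*-p-b_j/2)_+ .$$

By Lemma A.1 and (A.13), $\mathbb E[g]\le\mathrm{poly}\cdot e^{-\Lambda/8}$.

Let $Y$ be the optimal value function of the MDP with reward $g$. Then $DY\ge g$ and $Y\ge g\ge0$. Assumption 3.1, applied to an optimal policy for this reward, gives $\mathbb E[Y]\le CH\,\mathbb E[g]$.

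Set $Z_{j+1}=Z_j+Y$. The first inequality in (A.14) for $j+1$ follows from the triangle inequality. For the second, $\widehat v\le v_*$ gives

$$U_{j+1}-V^*=Z_j+v-p\le Z_j+|v-\widehat v|+v_*-p\le Z_j+b_j/2+g\le b_{j+1}+Z_{j+1}.$$

This completes the induction and shows that $\mathbb E[Z_J]\le\mathrm{poly}\cdot e^{-\Lambda/8}$. If $c_0$ is a sufficiently large absolute constant, this bound is at most $\varepsilon^2/(8H)$.

By (A.14), $D(U_J+Z_J)\ge r+\sigma_J\ge r$, so $U_J+Z_J\ge V^*$. Hence $|U_J-V^*|\le b_J+Z_J$, and

$$|U_J-\sigma_J-Q^*|=\big|\gamma P(U_J-V^*)-(\sigma_J+r-DU_J)\big|\le\gamma b_J+\gamma PZ_J+DZ_J\le b_J+Z_J .$$

After truncation, $|\widehat Q-Q^*|\le b_J+\min\{Z_J,2H\}$. Since $b_J\le\varepsilon/2$,

$$\|\widehat Q-Q^*\|_\rho\le b_J+\sqrt{2H\,\mathbb E[Z_J]}\le\varepsilon .$$

It remains to treat the greedy policy. Assumption 3.1, applied to the policy that always takes action $a$, gives $\nu(s)\le CH\rho(s,a)$. The state marginal of $d^{\widehat\pi}$ therefore satisfies $d^{\widehat\pi}(s)\le C\nu(s)\le C^2H\rho(s,a)$ for every $a$. The performance difference identity and the Cauchy–Schwarz inequality give

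$$\mathbb E[V^*-V^{\widehat\pi}]=H\sum_{s,a}d^{\widehat\pi}(s,a)\,[V^*(s)-Q^*(s,a)]\le2H\sum_sd^{\widehat\pi}(s)\max_a|\widehat Q-Q^*|(s,a)\le2CH^{3/2}\varepsilon .$$

This proves Theorem 4.1. □

### A.2 Proof of Theorem 4.2

All MDPs in this proof have a single action and have $\rho$ as a stationary distribution, so $C=1$. We identify each with the law of $(s,s')$. Below, $\mathbf E$ denotes expectation over the random choice of the MDP.

**Step 1. A martingale of models whose values keep moving.**

**Lemma A.4.** Let $T\ge1$, and let $\xi$ be uniform on $\{\pm1\}^T$. There are a finite state space, a distribution $\rho$, a reward $|r|\le1$, and laws $\mu_0,\dots,\mu_T$ depending on $\xi$, each with both marginals equal to $\rho$, such that $\mu_t=\mathbf E[\mu_T\,|\,\xi_1,\dots,\xi_t]$. Their value functions satisfy

$$\|Q_t-Q_{t-1}\|_\rho\ge\frac{\sqrt H}{22}\,T^{-1/\sqrt H}\qquad\text{for all }\xi\text{ and }1\le t\le T.$$

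*Proof.* Let $\beta=\arcsin(\gamma)/\pi\in[1/6,1/2)$. Let $A_d$ be the $d\times d$ matrix

$$(A_d)_{jk}=\frac{\sin\pi\beta}{\pi(\beta+k-j)}=\frac1{2\pi}\int_0^{2\pi}e^{i\beta(\theta-\pi)}e^{i(k-j)\theta}\,d\theta .$$

For $|\alpha|\le\pi\beta$ we have $|1-\cos(\pi\beta)e^{i\alpha}|\le\sin\pi\beta=\gamma$. Parseval's identity therefore gives $\|I-\cos(\pi\beta)A_d\|_2\le\gamma$. In particular, $A_d$ is invertible.

To compute the last row of $A_d^{-1}$, expand in partial fractions:

$$F(x)=\frac{\prod_{k=1}^{d-1}(x-k)}{\prod_{j=1}^d(x+\beta-j)}=\sum_{j=1}^d\frac{y_j}{x+\beta-j},\qquad y_j=\prod_{l=1}^{j-1}\Big(1-\frac\beta l\Big)\prod_{l=0}^{d-j-1}\frac{l+\beta}{l+1}.$$

We have $F(k)=0$ for $k=1,\dots,d-1$, and $1/F(d)=\beta\prod_{l=1}^{d-1}(1+\beta/l)$. Hence, for $j<d$,

$$(A_d^{-1})_{dj}=\frac{\pi\beta}{\sin\pi\beta}\,y_j\prod_{l=1}^{d-1}\Big(1+\frac\beta l\Big)\ge\prod_{l=0}^{d-j-1}\frac{l+\beta}{l+1}\ge\beta\,(d-j)^{\beta-1}.\tag{A.15}$$

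The first inequality uses Euler's product $\prod_{l\ge1}(1-\beta^2/l^2)=\sin(\pi\beta)/(\pi\beta)$. The second uses $1+\beta/l\ge(1+1/l)^\beta$.

We first build the models on $\mathbb R^{2T}$. Let $X$ be the diagonal matrix whose diagonal consists of $T$ ones followed by $\xi_1,\dots,\xi_T$. Put

$$\Sigma=\gamma^{-1}X\,[I-\cos(\pi\beta)A_{2T}]\,X .$$

Since $\|\Sigma\|_2\le1$, there is a Gaussian law $\mu_T$ of $(s,s')$ with standard normal marginals and cross-covariance $\mathbb E[ss'^\top]=\Sigma$. Define $\mu_t$ and $\Sigma_t$ by taking conditional expectations given $\xi_1,\dots,\xi_t$. All components of the mixture $\mu_t$ have the same marginals, so $\mathbb E_{\mu_t}[s\,|\,s']=\Sigma_ts'$.

Let $e_0$ be the unit vector whose first $T$ coordinates equal $T^{-1/2}$, and set $r(s)=\operatorname{sign}(e_0^\top s)$. Multiply the Bellman equation by $s$ and integrate. The vector $q_t=\mathbb E[Q_t(s)\,s]$ then satisfies

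$$q_t=\sqrt{2/\pi}\;e_0+\gamma\Sigma_tq_t .$$

Put $d=T+t$. The matrix $\Sigma_t$ agrees with $\Sigma$ on its leading $d\times d$ block and has no other off-diagonal entries. Thus $q_t$ is supported on the first $d$ coordinates, and coordinate $d$ of $q_{t-1}$ is zero. Bessel's inequality and (A.15) give

$$\|Q_t-Q_{t-1}\|_\rho\ge|(q_t)_d|=\frac{\sqrt{2/\pi}}{\sqrt T\cos\pi\beta}\sum_{j=1}^T(A_d^{-1})_{dj}\ge\frac{\sqrt{2/\pi}}{\cos\pi\beta}\cdot\frac\beta2\,T^{\beta-1/2}.$$

We have $\cos\pi\beta=\sqrt{1-\gamma^2}\le\sqrt{2/H}$ and $1/2-\beta\le\cos(\pi\beta)/2\le1/\sqrt H$. The right-hand side is therefore at least $\sqrt H\,T^{-1/\sqrt H}/(12\sqrt\pi)$.

To make the state space finite, take increasingly fine finite partitions of $\mathbb R^{2T}$ that generate the Borel sets and have cells of positive measure. Replace each state by its cell and $r$ by $\Pi r$, where $\Pi$ is the conditional expectation given the cell. This preserves the equality of the marginals and the martingale property.

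If $P_t$ is the transition operator of $\mu_t$, the new value function is $\sum_k\gamma^k(\Pi P_t)^k\Pi r$. It converges to $Q_t$ in $L^2$, because $\Pi\to I$ strongly and all the operators are contractions. There are finitely many pairs $(t,\xi)$ and $12\sqrt\pi<22$, so a sufficiently fine partition proves the lemma. □

**Step 2. Hiding the position along the martingale.** Let $K=\lceil16R/\eta\rceil\le17R/\eta$ and $T=K^R$. Take $L$ disjoint, equally likely copies of the construction in Lemma A.4, with independent sign vectors. Choose $L$ so large that

$$\frac{n^2}L\le\frac1{10},\qquad\frac{B(B+n)}L\le\frac\eta4 .$$

Model $t$ uses $\mu_t$ in every copy. Draw independent uniform digits $k_1,\dots,k_R\in\{0,\dots,K-1\}$ and an independent uniform bit $\iota\in\{0,1\}$. Put

$$t_i=\sum_{l\le i}k_lK^{R-l},\qquad t_*=t_R+\iota .$$

The true MDP is model $t_*$. Note that $t_i\le t_*\le t_i+K^{R-i}$ for every $i$.

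With probability at least $9/10$, the $n$ raw transitions come from distinct copies. Condition on this event and on the copies that were sampled. Averaged over the signs of its own copy, each raw transition has law $\mu_0$. The raw transitions are therefore independent of the digits, of $\iota$, and of the signs in the unsampled copies. Condition also on these transitions and on the learner's internal randomness.

Let $\mathsf M_t$ be the law of $B$ independent transitions from model $t$, conditioned to come from distinct unsampled copies. Its total variation distance from the unconditioned law is at most $\eta/4$. It is an average of products of independent martingales. Hence it is a martingale for the filtration $\mathcal G_t$ generated by the first $t$ signs of each unsampled copy.

Suppose we answer the $i$-th query $\ell_i$ with a point $x_i$, chosen by a fixed rule, whose excess risk under $\mathsf M_{t_i}$ is at most $1/K$. Then $\ell_i$ is determined by $k_1,\dots,k_{i-1}$ and $\mathcal G_{t_{i-1}}$. Conditionally on these, define

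$$\Phi(t)=\mathbf E\Big[\inf_x\int\ell_i(x)\,d\mathsf M_t\Big]\in[0,1],\qquad t\ge t_{i-1}.$$

An infimum of martingales is a supermartingale, so $\Phi$ is nonincreasing.

Given all the digits and $\iota$, the answer $x_i$ is $\mathcal G_{t_i}$-measurable. Its expected risk is therefore the same under $\mathsf M_{t_*}$ as under $\mathsf M_{t_i}$. Its expected excess risk under $\mathsf M_{t_*}$ is thus at most

$$\frac1K+\Phi(t_i)-\Phi(t_i+K^{R-i}).$$

When we average over $k_i$, the differences telescope and the bound becomes $2/K$. By Markov's inequality and a union bound, all $R$ answers have excess risk at most $\eta/2$ under $\mathsf M_{t_*}$ with probability at least $1-4R/(K\eta)\ge3/4$. By the total variation bound, they then have excess risk at most $\eta$ under the true law.

The output produced from these answers does not depend on $\iota$. On the unsampled copies, the value functions of models $t_R$ and $t_R+1$ are at distance at least

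$$\sqrt{1-n/L}\cdot\frac{\sqrt H}{22}\,T^{-1/\sqrt H}\ge\frac{\sqrt H}{25}\,T^{-1/\sqrt H}.$$

With probability at least $1/2$, the error of the output is at least half of this distance.

Finally, define the oracle to return $x_i$ whenever it is a valid answer, and any valid answer otherwise. The learner then has error at least $\sqrt H\,K^{-R/\sqrt H}/50$ with probability at least $\frac9{10}\big(\frac12-\frac14\big)>\frac15$. Some fixed choice of the signs, the digits and $\iota$ attains this probability. This proves Theorem 4.2. □
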